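# Zigzagging and Near-Feasibility of the Iterates of the Surrogate Lagrangian Relaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The surrogate Lagrangian relaxation method moves the multipliers by steps of prescribed decreasing length, each taken after one subproblem solution has been revised. This paper asks how far the resulting primal iterates are from feasibility. The problems have $N$ possibly non-convex, exactly solved subproblems, coupled by equality constraints to which each contributes a vector of norm at most one. The answer depends on how subproblems are selected. Suppose that they are scanned cyclically until the surrogate optimality condition holds strictly. Then, on a binary problem with two constraints and no duality gap, every iterate has violation at least $N/2$. On a problem with one constraint, no scanning order brings the long-run mean violation below $N/2$. Suppose instead that one subproblem is drawn uniformly at each iteration and strictness is not enforced. Then, with the original stepsizing formula, on every problem with a non-empty bounded set of optimal multipliers, the multipliers approach that set and the long-run mean violation is $O(\sqrt N\ln^4N)$, almost surely and for any number of constraints. No solutions are averaged or rounded. For this method, the order $\sqrt N$ cannot be improved even with one constraint. The key step is a bound on the energy that normalized steps can inject into a non-smooth momentum iteration.

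**Keywords** Lagrangian relaxation · Surrogate subgradient method · Zigzagging · Primal recovery · Normalized momentum

**Mathematics Subject Classification** 90C25 · 90C26 · 90C11

## 1 Introduction

Lagrangian relaxation splits a separable problem into subproblems and coordinates them by multipliers. The subproblem solutions are eventually repaired into a feasible solution, and the repair is easier when their constraint violation is small. Optimal multipliers alone do not make it small. Identical subproblems react identically to a price, so the violation can be proportional to their number $N$. In unit commitment this has been countered by penalty terms [5].

The interleaved method [2] and the surrogate subgradient method [3] update the multipliers without re-solving all subproblems. Bragin, Luh, Yan, Yu and Stern [1] combined this idea with stepsizes that prescribe the distance between consecutive multipliers. Their surrogate Lagrangian relaxation method is reported to alleviate zigzagging [1] and to give nearly feasible solutions as the multipliers converge [4, Sect. 2.7]. We know of no worst-case bound supporting the latter observation.

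Existing primal guarantees concern other points or other methods. Averages of subproblem solutions converge for convex problems [6], but they are not integral. The two-stage method of [7] treats non-convex problems by a stochastic dual stage, a Frank–Wolfe stage and a final Carathéodory decomposition. It reaches Shapley–Folkman-type bounds, which are smaller than ours when constraints are few, but it works with convex combinations of solutions. The randomized Frank–Wolfe method of [8] keeps non-convex iterates and requires a smooth coupling cost.

With unnormalized steps, interleaving is an incremental aggregated gradient method on the dual [9], and its random version is the stochastic average gradient method, whose resemblance to momentum is noted in [10]. These analyses assume smooth functions, as does the analysis of normalized momentum in [11]. Here the dual is non-smooth, the steps are normalized, and the quantity to be bounded is the surrogate subgradient itself.

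In Sect. 2, the method of [1] is studied when the subproblem is drawn uniformly and the multipliers are updated whether or not its solution improves. The mean violation is proved to be $O(\sqrt N\ln^4N)$. The proof uses an energy with a non-quadratic kinetic term, as in Hamiltonian descent [12], and compares iterates with earlier iterates, as in [13]. The new ingredient controls the passages of the surrogate subgradient near zero, where normalization is singular. The convergence theorem of [1] is not used.

Section 3 shows that both features of the selection rule matter. With the strict test, or with a cyclic order, the violation can remain of order $N$. It also gives a lower bound of order $\sqrt N$ for the random rule.

## 2 Near-Feasibility of the Surrogate Lagrangian Relaxation Method

Section 2.1 describes the problem and the selection rules. The main theorem is proved in Sect. 2.2, finite-time bounds are given in Sect. 2.3, and implementation is discussed in Sect. 2.4. Norms are Euclidean, and $C$ denotes absolute constants whose value may change.

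### 2.1 Separable Programming and Interleaving

For $N\ge2$, consider

$$\min_x\ f(x):=\sum_{i=1}^N f_i(x_i),\quad\text{subject to}\quad g(x):=\sum_{i=1}^N g_i(x_i)=0,\quad x_i\in X_i. \tag{1}$$

The sets $X_i$ are non-empty and compact, and $f_i:X_i\to\mathbb R$ and $g_i:X_i\to\mathbb R^m$ are continuous. Let

$$L(\lambda,x):=f(x)+\lambda^Tg(x),\qquad q(\lambda):=\min_xL(\lambda,x),\qquad q^*:=\sup_\lambda q(\lambda),$$

where the minimum is over $X_1\times\dots\times X_N$.

**Assumption 2.1** $\|g_i(x_i)\|\le1$ for all $i$ and all $x_i\in X_i$.

**Assumption 2.2** The set $\Omega^*$ of maximizers of $q$ is non-empty and bounded.

The first assumption only fixes the scale. It makes $N$ the trivial bound on the violation $\|g(x)\|$.

Subproblem $i$ at $\lambda$ is to minimize $f_i+\lambda^Tg_i$ over $X_i$. It is solved exactly, and ties are broken by a fixed measurable rule that may depend on $\lambda$ and the current solution. The method starts from $\lambda^0$ and a minimizer $x^0$ of $L(\lambda^0,\cdot)$. With $g^k:=g(x^k)$, the stepsizing formula (20) of [1] amounts to

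$$\lambda^{k+1}=\lambda^k+s_ku^k,\qquad u^k:=\frac{g^k}{\|g^k\|},\qquad s_k=s_0\prod_{j=1}^k\alpha_j. \tag{2}$$

We set $u^k=0$ if $g^k=0$. Throughout, the step lengths $s_k$ are deterministic, positive and non-increasing.

For $k\ge1$, the point $x^k$ is obtained from $x^{k-1}$ by one of three rules.

- *Strict interleaving.* Subproblems are solved at $\lambda^k$ one after another until one of them gives $L(\lambda^k,x^k)<L(\lambda^k,x^{k-1})$. Only that solution is changed. If none does, $x^k=x^{k-1}$. This is the procedure in the proof of [1, Corollary 2.4].
- *Cyclic interleaving.* Subproblem $i_k\equiv k\pmod N$ is re-solved at $\lambda^k$.
- *Random interleaving.* Subproblem $i_k$ is re-solved at $\lambda^k$, where the $i_k$ are independent and uniform on $\{1,\dots,N\}$.

The last two rules satisfy the surrogate optimality condition with "$\le$" in place of "$<$". The error of the surrogate dual value is denoted by

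$$\Gamma^k:=L(\lambda^k,x^k)-q(\lambda^k)\ge0.$$

### 2.2 The Method with Random Interleaving

Let $B_N:=C_0\sqrt N\ln^4N$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, and let*

$$s_k\ln k\to0,\qquad \sup_k\Big(\frac1{s_{k+1}}-\frac1{s_k}\Big)<\infty. \tag{3}$$

*Under random interleaving, almost surely, $\operatorname{dist}(\lambda^k,\Omega^*)\to0$, $L(\lambda^k,x^k)\to q^*$, and*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|g(x^k)\|\le B_N, \tag{4}$$

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}|f(x^k)-q^*|\le B_N\max_{\lambda\in\Omega^*}\|\lambda\|. \tag{5}$$

Condition (3) holds for the parameters $\alpha_k$ proposed in [1]; see Proposition 2.6. The means in (4) and (5) are taken over norms and absolute values, so they describe individual iterates.

The proof has three stages. Stage 1 introduces an energy and derives two inequalities for its running maximum. Stage 2 shows that these inequalities allow the energy to grow only like the square root of time, up to logarithms. Stage 3 adds the probabilistic estimates.

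Write

$$a_k:=\|g^k\|,\qquad b_k:=s_ka_k,\qquad Q_k:=\frac{q^*-q(\lambda^k)}N,\qquad \Lambda:=1+\log_2N.$$

Let $\mathcal F_k$ be generated by $i_1,\dots,i_k$. Let $\hat x_i^k$ be the solution that would be returned if $i_k=i$, and put $G^k:=N^{-1}\sum_ig_i(\hat x_i^k)$. Both $\lambda^k$ and $G^k$ are $\mathcal F_{k-1}$-measurable. Moreover, $\|g^k-g^{k-1}\|\le2$ and

$$g^k-g^{k-1}=G^k-\frac{g^{k-1}}N+\xi^k,\qquad \mathbb E[\xi^k\mid\mathcal F_{k-1}]=0,\quad\|\xi^k\|\le4. \tag{6}$$

The term $-g^{k-1}/N$ acts as friction. Since $NG^j$ is a supergradient of $q$ at $\lambda^j$,

$$Q_j-Q_k\le-(G^j)^T(\lambda^j-\lambda^k)\qquad(j\ge1,\ k\ge0). \tag{7}$$

The energy is $b_k+Q_k$. Adding the dissipated energy and removing a martingale gives

$$P_k:=b_k+Q_k+\frac1N\sum_{j<k}b_j-\mu_k,\qquad \mu_k:=\sum_{j=1}^ks_{j-1}(u^{j-1})^T\xi^j. \tag{8}$$

**Proposition 2.2** *(a) For every $k\ge0$,*

$$P_{k+1}-P_k\le s_k\min\{4,\,2/a_k\}. \tag{9}$$

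*(b) Let $1\le t\le N/(3\Lambda)$, $s_0=1$ and $s_t\ge1/2$. Let $\nu\ge1$ satisfy*

$$\Big\|\sum_{j=k+1}^l\xi^j\Big\|\le\nu\sqrt{l-k},\qquad|\mu_l-\mu_k|\le\nu\sqrt{l-k}\qquad(0\le k<l\le t). \tag{10}$$

*Put $p_k:=\max_{0\le j\le k}P_j$ and $h_k:=b_k+p_k-P_k\ge b_k$. Then, for $0\le k<l\le t$ and $n:=l-k$,*

$$p_{k+1}-p_k\le\frac{24}{1+h_k}, \tag{11}$$

$$\sum_{j=k+1}^l(p_j-p_k)+nh_k\le\Big(2+\frac1\Lambda\Big)\sum_{j=k+1}^lh_j+2nh_l+4\nu n^{3/2}. \tag{12}$$

*Proof* (a) Let $\Delta:=g^{k+1}-g^k$. If $a_k>0$, then

$$a_{k+1}\le a_k+\frac{a_{k+1}^2-a_k^2}{2a_k}\le a_k+(u^k)^T\Delta+\frac2{a_k}.$$

In all cases, $a_{k+1}\le a_k+2\le a_k+(u^k)^T\Delta+4$. Multiply by $s_k$, use $b_{k+1}\le s_ka_{k+1}$, and substitute (6). By (7), $s_k(u^k)^TG^{k+1}\le Q_k-Q_{k+1}$. This gives (9).

(b) If $p_{k+1}>p_k$, then $p_{k+1}=P_{k+1}\le P_k+4$. Hence $p_k-P_k\le4$ and $a_k\ge b_k\ge h_k-4$. By (9), the increment of $p$ is at most $4$, and at most $2/(h_k-4)$ when $h_k>5$. This proves (11).

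For (12), put $d^j:=\lambda^j-\lambda^{k+1}$, so that $\|d^j\|\le n$ for $k<j\le l$. By (6) and (7),

$$\sum_{j=k+1}^l(Q_j-Q_{k+1})\le-\sum_{j=k+2}^l\Big(g^j-g^{j-1}+\frac{g^{j-1}}N-\xi^j\Big)^Td^j.$$

Summation by parts, $a_j\le2b_j$ and (10) give

$$-\sum_{j=k+2}^l(g^j-g^{j-1})^Td^j=\sum_{j=k+1}^{l-1}b_j-(g^l)^Td^l\le\sum_{j=k+1}^{l}b_j+2nb_l,$$

$$\sum_{j=k+2}^l(\xi^j)^Td^j=\sum_{i=k+1}^{l-1}s_i(u^i)^T\sum_{j=i+1}^l\xi^j\le\nu n^{3/2}.$$

The friction terms contribute at most $(2n/N)\sum_{j=k+1}^lb_j$. Since $q/N$ is 1-Lipschitz, $Q_{k+1}-Q_k\le1$. Therefore

$$\sum_{j=k+1}^l(Q_j-Q_k)\le\Big(1+\frac{2n}N\Big)\sum_{j=k+1}^lb_j+2nb_l+\nu n^{3/2}+n. \tag{13}$$

On the other hand, (8), (10) and $b_k\le N$ give, for $k<j\le l$,

$$Q_j-Q_k\ge p_j-p_k+h_k-h_j-1-\frac1N\sum_{i=k+1}^lb_i-\nu\sqrt n.$$

Insert this into (13), and use $b_j\le h_j$, $3n/N\le1/\Lambda$ and $n\le\nu n^{3/2}$. □

By (9) alone, the energy could grow linearly while $g^k$ stays near zero. The next proposition rules this out. It relies on the leading coefficient in (12) being essentially 2.

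**Proposition 2.3** *Let $1\le t\le N$ and $\nu\ge1$. If a non-decreasing sequence $p_0,\dots,p_t$ and a non-negative sequence $h_0,\dots,h_t$ satisfy (11) and (12), then*

$$p_t-p_0\le C\Lambda^3\nu\sqrt t.$$

*Proof* All intervals below consist of integers. Put $\varepsilon:=1/\Lambda\le1/2$, $R:=4\Lambda\nu$ and $Y:=R\sqrt t$.

*Step 1: Intervals on which $h$ is bounded.* Suppose that $h_j\le y$ for $j\in(k,l]$, and let $n=l-k$. The right-hand side of (12) is at most $n(5y+4\nu\sqrt n)$. More than $n/2$ terms of the sum on the left are at least $p_{k'}-p_k$, where $k':=k+\lceil n/2\rceil$. Hence $p_{k'}-p_k\le10y+8\nu\sqrt n$. Repeat on $(k',l]$, whose length is $\lfloor n/2\rfloor$. After at most $\Lambda$ rounds,

$$p_l-p_k\le10\Lambda y+28\nu\sqrt{l-k}. \tag{14}$$

If $h_j<Y$ for all $j$, this proves the proposition. Otherwise, let $k_1$ be the first index with $h_{k_1}\ge Y$. By (11) and (14), the increase of $p$ up to index $\min\{k_1+1,t\}$ is at most $C\Lambda Y$.

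*Step 2: Effective heights.* Let $T:=(k_1,t]$. Call an interval $J\subseteq T$ *flat* if $h_j\le R\sqrt{|J|}$ for all $j\in J$. The union of two intersecting flat intervals is flat, so the maximal flat intervals are disjoint. Define $w_j:=R\sqrt{|J|}$ if $j$ lies in a maximal flat interval $J$, and $w_j:=h_j$ otherwise. Then $w_j\ge\max\{h_j,R\}$.

By (11) and (14), the increments $p_{j+1}-p_j$ with $j<t$ in a maximal flat interval $J$ sum to at most

$$C\Lambda R\sqrt{|J|}=C\Lambda R^2\sum_{j\in J}\frac1{w_j}.$$

For every other $j\in T$ with $j<t$, the increment is at most $24/w_j$. Thus

$$p_t-p_0\le C\Lambda Y+C\Lambda R^2\sum_{j\in T}\frac1{w_j}. \tag{15}$$

Let $0<y\le Y$, let $I$ be a maximal interval of $T$ on which $w_j<y$, and let $k$ be the index just before $I$. We claim that

$$R\sqrt{|I|}<y,\qquad h_k\ge y. \tag{16}$$

If the first inequality failed, $I$ would be flat and $w_j\ge y$ would hold on $I$, a contradiction. The second is clear for $k=k_1$. For $k>k_1$ we have $w_k\ge y$. If $k$ were in a maximal flat interval $J$, then $h_{k+1}<y\le R\sqrt{|J|}$ would force $k+1\in J$, and so $w_{k+1}\ge y$. This is impossible. Hence $h_k=w_k\ge y$.

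*Step 3: Small effective heights are rare.* For $A\ge R$, let $Z:=\{j\in T:w_j\le A\}$. We show that

$$|Z|\le48\,tA/Y. \tag{17}$$

We may assume that $Z\ne\emptyset$ and $2A\le Y$. For $j\in T$ and $y>0$, define

$$\bar w_j:=\min_{l\in Z,\ l\ge j}\ \max_{j\le i\le l}w_i,\qquad W(y):=|\{j:\bar w_j<y\}|,\qquad V(y):=\sum_{j\in T}(y-\bar w_j)_+,$$

with $\min\emptyset=\infty$. Then $\bar w_j\ge w_j$, with equality on $Z$, and $V'=W$ almost everywhere.

Fix $y\in(A,Y]$. The set $\{j:\bar w_j<y\}$ is a disjoint union of intervals $(k,l]$. Each is obtained from a maximal interval $I$ on which $w_j<y$ by cutting it at its last point $l\in Z$. Apply (12) to $(k,l]$. By (16), $h_k\ge y$ and $4\nu\sqrt n\le\varepsilon y$. Also $h_l\le A$. Hence

$$(1-\varepsilon)ny\le(2+\varepsilon)\sum_{j=k+1}^l\bar w_j+2nA.$$

Summing over these intervals gives

$$(1-\varepsilon)yW(y)\le(2+\varepsilon)\big(yW(y)-V(y)\big)+2AW(y).$$

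It follows that $(2+\varepsilon)V(y)\le(1+2\varepsilon)(y+2A)W(y)$, and so

$$\frac{V'(y)}{V(y)}\ge\frac{2-3\varepsilon}{y+2A}.$$

Integrate from $2A$ to $Y$. Since $V(2A)\ge A|Z|$ and $V(Y)\le tY$,

$$|Z|\le\frac{tY}A\Big(\frac{4A}Y\Big)^{2-3\varepsilon}\le16\,\frac{tA}Y\Big(\frac YA\Big)^{3\varepsilon}.$$

Here $Y/A\le\sqrt t$ and $t^\varepsilon\le2$, which proves (17).

Finally, (17) gives

$$\sum_{j\in T}\frac1{w_j}=\int_R^\infty\frac{|\{j:w_j\le A\}|}{A^2}\,dA\le\frac tY\Big(48\ln\frac YR+1\Big)\le\frac{C\Lambda t}Y.$$

By (15), $p_t-p_0\le C\Lambda^2R\sqrt t\le C\Lambda^3\nu\sqrt t$. □

Let $\tau:=\max\{1,\lfloor N/(3\Lambda)\rfloor\}$, so that $N/(6\Lambda)\le\tau\le N$.

**Proposition 2.4** *Let $0<l-k\le\tau$ and $s_l\ge s_k/2$. There is an $\mathcal F_l$-measurable $\nu\in[1,4\sqrt\tau]$ with $\mathbb E[\nu\mid\mathcal F_k]\le C\sqrt\Lambda$ such that*

$$P_l-P_k\le C\Lambda^3\nu\sqrt\tau\,s_k,\qquad|\mu_l-\mu_k|\le\nu\sqrt\tau\,s_k. \tag{18}$$

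*Proof* Shift the index $k$ to $0$, and divide costs, multipliers and step lengths by $s_k$. This leaves the primal iterates unchanged, and Proposition 2.2 used no property of $x^0$. Let $\nu$ be the least number $\ge1$ satisfying (10) with $t=l-k$. Then $\nu\le4\sqrt\tau$. If $\tau=1$, (18) follows from (9). Otherwise it follows from Propositions 2.2 and 2.3.

A sum of $n$ martingale differences in a Hilbert space, each of norm at most 4, has norm at least $z\sqrt n$ with probability at most $2e^{-z^2/32}$ [14, Theorem 3.5]. A union bound over the sums in (10) gives $\mathbb P(\nu\ge z\mid\mathcal F_k)\le4\tau^2e^{-z^2/32}$ for $z>1$. Integration gives the bound on the conditional mean. □

*Proof of Theorem 2.1* Condition (3) implies $\sum_ks_k=\infty$ and $s_{k+N}/s_k\to1$.

*Step 1: Multipliers.* By the Borel–Cantelli lemma, almost surely, for all large $k$ every subproblem has been solved during the last $\lceil3N\ln k\rceil$ iterations. A solution that is optimal at $\lambda'$ is within $2\|\lambda-\lambda'\|$ of optimal at $\lambda$. Therefore

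$$\Gamma^k\le2N\lceil3N\ln k\rceil s_{\lfloor k/2\rfloor}\to0.$$

Let $D_k:=\operatorname{dist}(\lambda^k,\Omega^*)$ and fix $\delta>0$. By concavity and Assumption 2.2, there is $\kappa>0$ such that $q\le q^*-2\kappa$ at distance at least $\delta$ from $\Omega^*$. Suppose that $k$ is large and $D_k\ge\delta$, and let $\lambda^*$ be the projection of $\lambda^k$ on $\Omega^*$. Then

$$(g^k)^T(\lambda^*-\lambda^k)=L(\lambda^*,x^k)-L(\lambda^k,x^k)\ge q^*-q(\lambda^k)-\Gamma^k\ge\kappa.$$

Hence $D_{k+1}^2\le D_k^2-2s_k\kappa/N+s_k^2\le D_k^2-s_k\kappa/N$. If instead $D_k<\delta$, then $D_{k+1}<\delta+s_k$. Since $\sum_ks_k=\infty$, we obtain $\limsup D_k\le\delta$. Thus $D_k\to0$ and $L(\lambda^k,x^k)\to q^*$.

*Step 2: Violations.* Put $\mathcal E_k:=b_k+Q_k$, which tends to zero by Step 1. For large $i$, apply (18) with $k=i\tau$ and $l=k+\tau$, and divide by $s_k$:

$$\frac1{2N}\sum_{j=k}^{l-1}a_j\le\frac{\mathcal E_k-\mathcal E_l}{s_k}+C\Lambda^3\sqrt\tau\,\nu_i.$$

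Sum over $i<I$. After summation by parts, the first terms on the right total at most

$$O(1)+\sum_{1\le i<I}\mathcal E_{i\tau}\Big(\frac1{s_{i\tau}}-\frac1{s_{(i-1)\tau}}\Big),$$

which is $o(I)$ by (3). By the strong law for bounded martingale differences, the upper limit of the means of the $\nu_i$ is at most $C\sqrt\Lambda$. The left-hand side of (4) is therefore at most $C\Lambda^{7/2}N/\sqrt\tau\le C\Lambda^4\sqrt N$.

*Step 3: Costs.* We have $f(x^k)-q^*=L(\lambda^k,x^k)-q^*-(\lambda^k)^Tg^k$. Thus (5) follows from Steps 1 and 2. □

### 2.3 Finite-Time Bounds

The step lengths need not tend to zero for the violation to be small. The error $\Gamma^k$ is bounded as well. It measures the quality of $x^k$, because $f(x^k)\le f(x)+\Gamma^k$ for every $x$ with $g(x)=g^k$.

**Proposition 2.5** *Let Assumption 2.1 hold, let $q^*<\infty$, and let $s_{k+N}\ge s_k/2$ for all $k$. Put $S_K:=\sum_{k<K}s_k$. Under random interleaving, for $K\ge N$,*

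$$\sum_{k<K}s_k\,\mathbb E\|g^k\|\le B_NS_K+N^2s_0+q^*-q(\lambda^0), \tag{19}$$

$$\sum_{k=1}^K\mathbb E\,\Gamma^k\le N\big(B_NS_K+N^2s_0\big). \tag{20}$$

*Proof* Cut $[0,K]$ into windows of length $\tau$ and at most one shorter final window. The step lengths at their starting points sum to at most $4S_K/\tau$. Proposition 2.4 gives $N\,\mathbb E[P_K-P_0]\le B_NS_K$. Since $\mathbb E\mu_K=0$ and $b_0\le Ns_0$,

$$\mathbb E\Big[\sum_{k<K}b_k+q(\lambda^0)-q(\lambda^K)\Big]\le B_NS_K+N^2s_0. \tag{21}$$

This proves (19).

The update of the multipliers at iteration $k$ raises the Lagrangian by $b_{k-1}$. The subsequent solve lowers it, in conditional expectation, by

$$\frac{L(\lambda^k,x^{k-1})-q(\lambda^k)}N\ge\frac{\Gamma^k}N.$$

Sum over $k$ and use $L(\lambda^0,x^0)=q(\lambda^0)$ and $L(\lambda^K,x^K)\ge q(\lambda^K)$. This bounds $N^{-1}\sum_{k=1}^K\mathbb E\,\Gamma^k$ by the left-hand side of (21). □

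In particular, for every constant step length, the expected mean violation is at most $B_N+O(1/K)$.

### 2.4 Practical Implementation

The parameters proposed in [1] can be used unchanged.

**Proposition 2.6** *Let $\alpha_1\in(0,1)$ and, as in [1, (67)], let $\alpha_k=1-1/(Mk^{1-k^{-r}})$ for $k\ge2$, where $M\ge1$ and $0<r<1$. Then (3) holds.*

*Proof* We have $\ln\alpha_k=-1/(Mk)+O(k^{-1-r}\ln k)$. Hence $s_k\sim ck^{-1/M}$ for some $c>0$, and $1/s_k-1/s_{k-1}=(1-\alpha_k)/s_k=O(k^{1/M-1})$. □

The constant in $B_N$ is large. If the scale in Assumption 2.1 is known, a safeguard in the normalization gives a small explicit constant and removes the logarithms.

**Proposition 2.7** *Let Assumption 2.1 hold and let $q^*<\infty$. In (2), take $u^k:=g^k/\max\{\|g^k\|,\rho\}$ with $\rho:=\sqrt{8N}$. Under random interleaving, (19) and (20) hold with $\sqrt{2N}$ in place of $B_N$, for all $K\ge1$ and all non-increasing step lengths.*

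*Proof* Let $\Psi(g):=\|g\|^2/(2\rho)$ for $\|g\|\le\rho$, and $\Psi(g):=\|g\|-\rho/2$ otherwise. Its gradient is $(1/\rho)$-Lipschitz, $\nabla\Psi(g^k)=u^k$, and $(u^k)^Tg^k\ge a_k-\rho/4$. By (6) and (7),

$$\mathbb E\big[s_{k+1}\Psi(g^{k+1})+Q_{k+1}\mid\mathcal F_k\big]\le s_k\Psi(g^k)+Q_k-\frac{s_k}N\Big(a_k-\frac\rho4-\frac{2N}\rho\Big).$$

Since $\rho/4+2N/\rho=\sqrt{2N}$ and $0\le\Psi(g^k)\le N$, summation gives (21) with $\sqrt{2N}$ in place of $B_N$. The rest is as before, because an update raises the Lagrangian by at most $s_ka_k$. □

The algorithm stores one solution per subproblem and proceeds as follows.

*Step 0:* Choose $\lambda^0$ and $s_0$, solve all subproblems, and set $k=0$.

*Step 1:* Compute $\lambda^{k+1}$ by (2), with or without the safeguard.

*Step 2:* Draw one subproblem uniformly, re-solve it at $\lambda^{k+1}$, and update $g$. Do not try another subproblem if the solution is unchanged.

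*Step 3:* Increase $k$ and return to Step 1, or stop and pass an iterate with small violation to the repair procedure.

## 3 Analytical Examples

One family of problems shows that the selection rule matters and that the order $\sqrt N$ is attained. The results of this section are proved, and no numerical tests are reported. When a subproblem has a tie, its current solution is kept.

**Example 3.1 Identical Units** Let $N=mn$ variables $x_i\in\{-1,1\}$ form $m$ consecutive groups of size $n$. Costs are zero, and constraint $j$ requires the variables of group $j$ to sum to zero. Thus half of the units in each group must be switched on. Here $q(\lambda)=-n\|\lambda\|_1$ and $\Omega^*=\{0\}$. For even $n$, the problem is feasible and has no duality gap.

### 3.1 Strict and Cyclic Interleaving

A *cyclic scan* starts at subproblem 1 and always resumes after the last subproblem tried.

**Theorem 3.2** *In Example 3.1, let $\lambda^0$ have no zero component, and let the step lengths be arbitrary, positive and non-increasing.*

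*(a) Under strict interleaving with a cyclic scan, every iterate violates at least $m-1$ constraints by the largest possible amount $n$. In particular, if $m=2$, then $\|g^k\|\ge N/2$ for all $k$.*

*(b) Let $m=1$. Under cyclic interleaving, and under strict interleaving with any scanning order, random orders included,*

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}|g^k|\ge\frac N2.$$

*Proof* Call a group *unanimous* if its variables are equal. Initially all groups are unanimous. In a unanimous group, either every variable can be strictly improved or none can.

Suppose that all groups are unanimous before iteration $k$, and that a variable of group $j$ is flipped at this iteration. By symmetry, let it change from $1$ to $-1$, so that $\lambda_j^k>0$. If the iterations $k,\dots,k+t-1$ flip $t\le n-1$ variables of this group, then

$$\lambda_j^{k+t}=\lambda_j^k+\sum_{i=1}^ts_{k+i-1}\,\varphi(n-2i),\qquad\varphi(y):=\frac y{\sqrt{y^2+(m-1)n^2}},$$

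with $\varphi(0):=0$. The function $\varphi$ is odd. Each negative term, with index $i>n/2$, is offset by the earlier term with index $n-i$, whose step length is no smaller. Hence $\lambda_j^{k+t}>0$, and the remaining variables of the group can still be strictly improved.

(a) We use induction over the times at which all groups are unanimous. At such a time, the scan stands at the first variable of a group. An unsuccessful scan returns to the same position. A successful scan flips the first variable of some group. By the preceding paragraph, the next $n-1$ iterations flip the rest of that group, and the scan then stands at the start of the next group. Thus at most one group is ever non-unanimous.

(b) Once a first variable is flipped, each of the next $N-1$ iterations flips another. For strict interleaving this holds because an improvable variable exists. For cyclic interleaving it holds because $N$ consecutive iterations visit distinct variables. The mean of $|g^k|$ over such a sweep is $N^{-1}\sum_{i=1}^N|N-2i|\ge N/2$. Between sweeps, $|g^k|=N$. □

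In case (a), every subproblem is tried at least once in any $N$ consecutive iterations. Under (3), therefore, $\Gamma^k\to0$, and Step 1 of the proof of Theorem 2.1 gives $\lambda^k\to0$. So the multipliers converge to the optimum while no iterate comes close to feasibility.

The effect of the strict test is visible for $m=1$ and $\lambda^k>0$. Random interleaving lowers $g$ by 2 with probability $(N+g)/(2N)$, and this dependence on $g$ is the friction in (6). Strict interleaving lowers $g$ with probability one whenever it can, which removes the friction.

### 3.2 Random Interleaving

**Proposition 3.3** *In Example 3.1, let $m=1$ and $N\ge1024$. Let $\lambda^0$ be uniform on $[0,1]$, and let the step lengths not depend on $\lambda^0$. Under random interleaving,*

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|g^k|\ge\frac{\sqrt N}{64}.$$

*Proof* Let $\pi_k(\lambda,g)$ be the density of $(\lambda^k,g^{k-1})$ with respect to Lebesgue measure times counting measure, and let $H_k$ be its entropy. The update of the multiplier translates $\lambda$ for each fixed $g$, so it preserves entropy. Hence $H_1=0$. The size of the support gives $H_k\le\ln\big((N+1)(1+2ks_0)\big)$.

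For $\lambda>0$, the solve at iteration $k$ replaces $\pi_k(\lambda,g)$ by $\pi':=v_1z_1+v_2z_2$, where

$$z_1=\pi_k(\lambda,g+2),\quad z_2=\pi_k(\lambda,g),\quad v_1=\frac{N+g+2}{2N},\quad v_2=\frac{N-g}{2N}.$$

The case $\lambda<0$ is symmetric. Note that $v_1+v_2=\omega:=1+1/N$. With $\bar z:=\pi'/\omega$, the inequality $z\ln(z/\bar z)-z+\bar z\ge(\sqrt z-\sqrt{\bar z})^2$ gives

$$\sum_{i=1}^2v_iz_i\ln z_i-\pi'\ln\pi'+\pi'\ln\omega\ge\sum_{i=1}^2v_i\big(\sqrt{z_i}-\sqrt{\bar z}\big)^2.$$

Call a possible value of $g$ *central* if $|g|\le N/2$. When $g$ and $g+2$ are central, $v_1,v_2\ge1/4$, so the right-hand side is at least $(\sqrt{z_1}-\sqrt{z_2})^2/8$. Sum over $g$ and integrate over $\lambda$. Each old state has total weight one, and therefore

$$H_{k+1}-H_k+\frac1N\ge\frac{J_k}8,\qquad J_k:=\int\sum_{g,\,g+2\text{ central}}\Big(\sqrt{\pi_k(\lambda,g+2)}-\sqrt{\pi_k(\lambda,g)}\Big)^2d\lambda.$$

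Thus the mean of $J_1,\dots,J_K$ is at most $8/N+o(1)$.

By the Cauchy–Schwarz inequality, the probabilities that $g^{k-1}$ takes any two given central values differ by at most $2\sqrt{J_k}$. There are at least $N/4$ central values, so each has probability at most $2\sqrt{J_k}+4/N$. The mean of this bound over $k$ is at most $8/\sqrt N+o(1)$. At most $\sqrt N/16$ possible values satisfy $|g|\le\sqrt N/32$. Their total probability is therefore at most $1/2+o(1)$ on average, which proves the claim. □

## 4 Conclusions

For separable problems with equality coupling and exactly solved subproblems, the selection rule decides whether the surrogate Lagrangian relaxation method zigzags in the worst case. With the strict surrogate optimality test, or with a cyclic order, the violation can remain of order $N$. With uniform selection and no test, the original stepsizes give a mean violation of order $\sqrt N$ up to logarithmic factors, and that order is attained with a single constraint. The upper bounds concern means over iterations and do not cover the last iterate, projected updates for inequality constraints, or non-separable problems. Whether the logarithmic factors are needed without the safeguard of Proposition 2.7 remains open.
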